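# Sharp PAC Bounds for Co-training with Dependent Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Littman and McAllester bounded the error of a co-trained rule by its disagreement with a partner rule on unlabeled data, assuming that the two views are independent given the label. They asked for a bound which instead allows some conditional mutual information between the views. We give such a bound, for partial rules and any number of labels. The dependence and the description length of the partner turn out to be charged to a single account, at a much lower price than the description length of the rule being evaluated. The bound therefore improves on the original even for independent views. It is asymptotically exact when the views are independent or the evaluated rule is short. In all other cases its excess over the disagreement rate is within a factor of eight of the best possible.

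## 1 Introduction

This paper is about how much accuracy can be inferred from agreement. In co-training (Blum and Mitchell, 1998) an example has two views $x_1,x_2$ and a hidden label $y$. One looks for a rule $h_1$ on the first view and a rule $h_2$ on the second which agree on unlabeled data, an objective made explicit by Collins and Singer (1999).

Dasgupta, Littman and McAllester (2001), henceforth DLM, justified this objective when $x_1$ and $x_2$ are independent given $y$. Their theorem bounds the error of $h_1$ on each label in terms of an empirical disagreement rate and the total description length of the two rules. Exact independence is rare, and they posed the problem of finding bounds in terms of the conditional mutual information $I(x_1;x_2\mid y)$.

Later work weakened independence in other ways. Abney (2002) showed, for two labels and at the population level, that disagreement still bounds error under a "weak rule dependence" condition. Balcan, Blum and Yang (2004) introduced an expansion condition. Expansion has since been developed for self-training by Wei et al. (2021), and for weak supervision by Lang, Sontag and Vijayaraghavan (2024). Wang and Zhou (2017) give conditions based on graphs and on the diversity of the two rules. These hypotheses are of a different kind from a bound on mutual information, and our results do not subsume them. Sridharan and Kakade (2008) do use information, but they assume that $I(y;x_1\mid x_2)$ and $I(y;x_2\mid x_1)$ are small, which expresses redundancy rather than independence. We know of no earlier work determining how error trades off against disagreement and $I(x_1;x_2\mid y)$.

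Here we assume only that $I(x_1;x_2\mid y)\le\eta$. Our bound contains the DLM theorem at $\eta=0$, and it treats the two rules differently. With $m$ examples, a partner of $|h_2|$ bits costs the same as $(|h_2|\ln 2)/m$ additional nats of dependence. In the resulting bound on total error both costs appear linearly, whereas DLM pay the square root of $|h_2|/m$. A random construction shows that the tradeoff is the right one.

Several of our tools are standard. Inverting the relative-entropy Chernoff bound is routine in learning theory (Langford, 2005). Splitting a likelihood ratio at a threshold comes from strong converses in information theory; Liu, Fan and Gündüz (2026) give recent applications to generalization. The exponential moment in section 4 follows the analysis of label noise by Angluin and Laird (1988). Section 5 uses the covering arguments of rate-distortion theory (Cover and Thomas, 1991) and of El Gamal and van der Meulen (1981).

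## 2 The Main Result

Let $P$ be a distribution on triples $\langle x_1,y,x_2\rangle$ with $y\in\{1,\dots,k\}$, $k\ge2$, and
$$I(x_1;x_2\mid y)\le\eta ,$$
where information is measured in nats. Let $S$ be an i.i.d. sample of size $m\ge2$ whose labels are hidden, and let $\widehat P$ denote frequency in $S$.

A *partial rule* maps a view into $\{1,\dots,k,\bot\}$, where $\bot$ is an abstention. Each view has a fixed prefix-free rule language, so the bit lengths $|h|$ satisfy the Kraft inequality $\sum_h2^{-|h|}\le1$. As in DLM, a rule $h_1$ determines a map from classes to labels,
$$f(j)=\arg\max_{1\le i\le k}P(h_1=i\mid y=j).$$
We want to certify that $f$ is a permutation and that $h_1$, when it does not abstain, usually equals $f(y)$.

For each label $i$ we observe three frequencies:
$$\alpha_i=\widehat P(h_1=i,\,h_2=i),\qquad \beta_i=\widehat P(h_1\notin\{i,\bot\},\,h_2=i),\qquad \mu_i=\widehat P(h_1=i,\,h_2\ne i).$$
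Put $q_i=\alpha_i+\beta_i$, and let $d_i=\beta_i/q_i$ be the disagreement rate. Fix $\delta\in(0,1)$. The DLM theorem assumes $\eta=0$ and uses
$$\epsilon_i=\sqrt{\frac{(|h_1|+|h_2|)\ln2+\ln(2k/\delta)}{2mq_i}},\qquad \gamma_i=1-2d_i-2\epsilon_i .$$
It says that with probability $1-\delta$, whenever all $\gamma_i$ are positive, $f$ is a permutation and the error on label $i$ is at most $(d_i+\epsilon_i)/\gamma_i$.

Our bound uses two budgets, $r$ and $t$, and a small correction $\kappa$:
$$r=\frac{|h_1|\ln2+\ln(6k/\delta)}m,\qquad t=\bar\eta+\frac{(|h_1|+|h_2|)\ln2+\ln(2k/\delta)}m,\qquad \kappa=\frac{\ln(3m^2)}m .$$
Here $\bar\eta=0$ if $\eta=0$, and otherwise
$$\bar\eta=\eta+\sqrt{\frac{2\eta(2+\ln m)\ln(6/\delta)}m}+\frac{\ln m\,\ln(6/\delta)}{3m}.$$
Thus $\bar\eta$ tends to $\eta$ at a rate which does not depend on the rules.

Let $\mathrm{kl}(z\|p)=z\ln\frac zp+(1-z)\ln\frac{1-z}{1-p}$. For masses $u,v\ge0$ of successes and failures, define
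$$K(u,v;p)=(u+v)\,\mathrm{kl}\Big(\frac v{u+v}\,\Big\|\,p\Big),\qquad K(0,0;p)=0 .$$
Let $K_<$ equal $K$ when $v<p(u+v)$, and zero otherwise. Let $K_>$ equal $K$ when $v>p(u+v)$, and zero otherwise.

Call $p\in(0,\frac12]$ *admissible* for label $i$ if there is a $\xi\ge0$ such that
$$K_<(\alpha_i+\mu_i,\ \beta_i+\xi;\ p)\le r, \tag{1}$$
$$K_<(\alpha_i,\beta_i;p)+\big[K_>(\mu_i,\xi;p)-\kappa\big]_+\le t. \tag{2}$$
Let $b_i$ be the supremum of the admissible $p$. It can be computed from $\eta$ and the unlabeled data.

**Theorem 1** *With probability at least $1-\delta$, the following hold simultaneously for all $h_1$ and $h_2$.*

*(a) For each label $i$ with $b_i<1/2$, some class $j$ has $P(h_1\ne i\mid y=j,\ h_1\ne\bot)\le b_i$.*

*(b) If $b_i<1/2$ for every $i$, then $f$ is a permutation and, for every $i$,*
$$P(h_1\ne i\mid f(y)=i,\ h_1\ne\bot)\le b_i .$$

The variable $\xi$ stands for mistakes of $h_1$ which go unnoticed because $h_2$ also fails to output $i$. Condition (1) says that a rule with a large error rate must make many mistakes on the sample. Condition (2) limits how many of them can be hidden. Dependence and the complexity of $h_2$ affect only the second condition.

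**Corollary 2** *(a) If $q_i>0$, then*
$$b_i\le d_i+\min\Big\{\sqrt{t/(2q_i)},\ \sqrt{2d_it/q_i}+2t/q_i\Big\}.$$
*In particular, if $\eta=0$ then $b_i\le d_i+\epsilon_i=(1-\gamma_i)/2$.*

*(b) If $\alpha_i>0$ and $\beta_i=\mu_i=0$, then*
$$b_i\le\frac2{\alpha_i}\Big(r+\frac{t+\kappa}{\log_2(1/b_i)}\Big).$$

By part (a), Theorem 1 applies whenever the DLM theorem does, and its bound is at most $\gamma_i$ times theirs. This uses only the first term of (2), which is what a routine relative-entropy refinement would give. Part (b) shows that the full bound can beat that refinement by an unbounded factor.

For example, take independent views, perfect agreement, $\alpha_i=1/2$, a short rule $h_1$, and $|h_2|\ln2=m/100$ with $m$ large. The DLM bound is $0.125$, the routine refinement gives about $0.020$, and $b_i$ is about $0.0029$. Section 5 shows that this last number cannot be lowered.

## 3 The Analysis

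We first collect some properties of $K$.

**Lemma 3** *Let $0<p\le1/2$.*

*(a) $K_<(u,v;p)$ is nonincreasing in $v$, and $K_>(u,v;p)$ is nondecreasing in $v$. Adding one to $u$ or to $v$ raises $K_<$ by at most $\ln2$, and raises $K_>$ by at most $\ln(1/p)$.*

*(b) Let $u,v$ count the successes and failures in a fixed number of i.i.d. trials with failure probability $p$. Then each of $K_<(u,v;p)$ and $K_>(u,v;p)$ is at least $s$ with probability at most $e^{-s}$. For $K_<$ this remains true if the failure probability exceeds $p$.*

*(c) If $K_<(1-z,z;p)\le c$, then $p\le z+\min\{\sqrt{c/2},\ \sqrt{2zc}+2c\}$.*

*Proof.* The expression
$$u\ln\frac{1-z}{1-p}+v\ln\frac zp \tag{3}$$
is concave in $z$, vanishes at $z=p$, and takes its maximum $K(u,v;p)$ at $z=v/(u+v)$. So $K_<$ is its maximum over $z\le p$, and $K_>$ is its maximum over $z\ge p$. This gives (a). Part (b) is the relative-entropy Chernoff bound, together with the stochastic monotonicity of the binomial distribution.

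For (c) we may assume $z<p$. Then
$$\mathrm{kl}(z\|p)=\int_z^p\frac{\tau-z}{\tau(1-\tau)}\,d\tau , \tag{4}$$
which is at least $2(p-z)^2$ and at least $(p-z)^2/(2p)$. Now solve for $p$. ∎

Let $Q$ be the distribution which has the same $(x_1,y)$ and $(x_2,y)$ marginals as $P$, but makes the views independent given $y$. Then $I(x_1;x_2\mid y)$ is the relative entropy of $P$ with respect to $Q$. For the analysis we attach to each example an independent uniform variable $U\in[0,1]$, under both $P$ and $Q$.

The next lemma carries tail bounds from $Q$ to $P$. The log-likelihood ratio may have a heavy upper tail, so we truncate it. The truncation lowers its mean by enough to pay for the examples affected.

**Lemma 4** *Let $\lambda=\ln m$. There is an event $\Omega$, with $P^m(\Omega)\ge1-\delta/6$, which has the following property. Let $Z$ be any real statistic of finite samples which grows by at most $\lambda$ when one example is inserted. Suppose that $Q^n(Z\ge s)\le Ce^{-s}$ for all $0\le n\le m$ and all real $s$. Then for all $s$,*
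$$P^m(\Omega\cap\{Z\ge s\})\le Ce^{m\bar\eta-s}.$$

*Proof.* If $\eta=0$ then $P=Q$, and $\Omega$ can be the sure event. Otherwise let $\iota=\ln(dP/dQ)$ and $\psi=\min(\iota,\lambda)$. We have $E_P\iota\le\eta$ and $E_Pe^{-\iota}\le1$.

The function $g(u)=u-1+e^{-u}$ is increasing on $[0,\infty)$. It is at least $u^2/2$ for $u\le0$. It is at least $u^2/(2+u)$ for $u\ge0$, because $e^{-u}\ge(2-u)/(2+u)$ there. Hence
$$E_P\psi^2\le(2+\lambda)E_Pg(\psi)\le(2+\lambda)E_Pg(\iota)\le(2+\lambda)\eta .$$

We use Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). It says that a sum of $m$ i.i.d. variables, each at most $\lambda$ and with second moment at most $v$, exceeds its mean by more than $\sqrt{2mvL}+\lambda L/3$ with probability at most $e^{-L}$. Taking $L=\ln(6/\delta)$, the event
$$\Omega=\Big\{\textstyle\sum_{S}\psi\le m(E_P\psi+\bar\eta-\eta)\Big\}$$
has the required probability.

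Let $\nu$ be the measure with density $(e^{\iota-\lambda}-1)_+$ with respect to $Q$. Then $e^{-\psi}P\le Q+\nu$ as measures, and the total mass $|\nu|$ satisfies
$$e^\lambda|\nu|=E_P(1-e^{\lambda-\iota})_+\le E_P(\iota-\lambda)_+\le\eta-E_P\psi . \tag{5}$$
By the definition of $\Omega$,
$$P^m(\Omega\cap\{Z\ge s\})\le e^{m(E_P\psi+\bar\eta-\eta)}\,(Q+\nu)^m(Z\ge s).$$

Expand $(Q+\nu)^m$ according to the set $J$ of positions which carry $\nu$. If $Z\ge s$ on the whole sample, then $Z\ge s-\lambda|J|$ on the positions outside $J$. So, using (5),
$$(Q+\nu)^m(Z\ge s)\le\sum_J|\nu|^{|J|}\,Ce^{-s+\lambda|J|}=Ce^{-s}(1+e^\lambda|\nu|)^m\le Ce^{-s+m(\eta-E_P\psi)} .$$
Combining the last two displays proves the lemma. ∎

The event $\Omega$ is the same for all rules, so it takes no part in the union bound over them. This is why dependence and description length simply add.

The remaining difficulty is that the examples with $h_1=i$ come from several hidden classes with different error rates. We deal with it by discarding examples at random until all these rates are equal. For a rule $h_1$ and a label $i$, let
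$$p_{ij}=P(h_1\ne i\mid y=j,\ h_1\ne\bot),\qquad p_i^*=\min\big\{\tfrac12,\ \min_jp_{ij}\big\},$$
where $j$ ranges over the classes with $P(y=j,\ h_1\ne\bot)>0$.

**Lemma 5** *We always have $b_i\ge1/m$. With probability at least $1-\delta$, the event $\Omega$ occurs and $p_i^*\le b_i$ for all $h_1,h_2,i$.*

*Proof.* Take $p=1/m$ and $\xi=0$. By (3), the left sides of (1) and (2) are at most $-\ln(1-1/m)\le(\ln4)/m\le\min(r,t)$. So $b_i\ge1/m$, and we need only consider $h_1,i$ for which $p=p_i^*$ is at least $1/m$. This value $p$ does not depend on the sample.

Call an example a *hit* if $h_1=i$. Call an example of class $j$ a *miss* if $h_1\notin\{i,\bot\}$ and
$$U<\frac{p\,(1-p_{ij})}{(1-p)\,p_{ij}} .$$
The threshold is at most one because $p\le p_{ij}$. Say that hits and misses are *kept*. In every class the probabilities of a miss and of a hit are in the ratio $p:(1-p)$. Being a hit or a miss depends only on $(x_1,y,U)$, so we have two facts.

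- Under $P$, a kept example is a miss with probability $p$.
- Under $Q$, a kept example is a miss with probability $p$ even conditional on $(y,x_2)$.

Let $\beta'=\widehat P(\text{miss},\ h_2=i)$ and $\xi=\widehat P(\text{miss},\ h_2\ne i)$. Note that $\beta'\le\beta_i$.

The numbers of hits and misses do not depend on $h_2$. Conditioning on the number of kept examples, Lemma 3(b) shows that
$$K_<(\alpha_i+\mu_i,\ \beta'+\xi;\ p)\le r \tag{6}$$
holds for all $h_2$ at once, except with probability $e^{-mr}=2^{-|h_1|}\delta/(6k)$.

For a sample of any size, let $Z_1$ be $K_<(\cdot,\cdot\,;p)$ applied to the numbers of hits and misses with $h_2=i$. Let $Z_2$ be $K_>(\cdot,\cdot\,;p)$ applied to the numbers of hits and misses with $h_2\ne i$. By Lemma 3(a), inserting an example raises $Z_1$, and also $Z_1+Z_2$, by at most $\ln m$.

Under $Q^n$, condition on the second views and on which examples are kept. Then $Z_1$ and $Z_2$ are independent, and by Lemma 3(b) each is stochastically dominated by a unit exponential variable. So for $s\ge0$,
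$$Q^n(Z_1\ge s)\le e^{-s},\qquad Q^n(Z_1+Z_2\ge s)\le(1+s)e^{-s}.$$
Since $Z_1+Z_2\le m\ln m\le m^2-1$, the second probability is at most $m^2e^{-s}$ for all $s$.

Apply Lemma 4 to $Z_1$ with $C=1$, and to $Z_1+Z_2$ with $C=m^2$. The inequalities
$$K_<(\alpha_i,\beta';p)\le t,\qquad K_<(\alpha_i,\beta';p)+K_>(\mu_i,\xi;p)\le t+\kappa \tag{7}$$
then fail within $\Omega$ with probabilities at most $2^{-|h_1|-|h_2|}\delta/(2k)$ and $2^{-|h_1|-|h_2|}\delta/(6k)$ respectively.

Sum over labels and rules using the Kraft inequality, and add the probability that $\Omega$ fails. The total is at most $\delta/6+\delta/2+\delta/6+\delta/6=\delta$.

Finally, by Lemma 3(a), inequalities (6) and (7) remain true when $\beta'$ is raised to $\beta_i$. They are then exactly (1) and (2), so $p$ is admissible. ∎

*Proof of Theorem 1.* Work on the event of Lemma 5. If $b_i<1/2$, then $p_i^*=p_{ij}\le b_i$ for some $j$, which is (a). Since $p_{ij}<1/2$, this class has $f(j)=i$. If that happens for every $i$, then $f$ is onto and hence a permutation. The event $f(y)=i$ is then the event $y=j$, which gives (b). ∎

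*Proof of Corollary 2.* An admissible $p$ has $K_<(1-d_i,d_i;p)\le t/q_i$ by (2), so (a) follows from Lemma 3(c).

In case (b), condition (2) gives $\xi\ln(1/p)\le t+\kappa$. Condition (1), with $z=p/2$ in (3), gives $\alpha_ip/2-\xi\ln2\le r$. Eliminate $\xi$ and take the supremum over $p$. ∎

## 4 Bounding Total Error

We now turn from individual labels to the overall mistake rate and the overall disagreement,
$$w=P(h_1\notin\{f(y),\bot\}),\qquad D=\widehat P(h_1\notin\{h_2,\bot\}).$$
An abstention by $h_2$ alone counts as a disagreement. If $h_1$ guesses at random whenever it abstains, its total error is $w+\frac{k-1}kP(h_1=\bot)$.

**Theorem 6** *With probability at least $1-2\delta$, the following hold for all $h_1$ and $h_2$.*

*(a) If $b=\max_ib_i<1/2$, then $f$ is a permutation and*
$$w\le c+\sqrt{2cr}+2r,\qquad\text{where}\quad c=D+\frac t{\ln\frac{1-b}b}.$$

*(b) With no condition on the $b_i$,*
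$$\min(w,\tfrac12)\le D+\sqrt{2Dt}+2t .$$
*Moreover, if $\rho=\max_iP(h_1=i)/\min_iP(h_1=i)$ is finite, then some permutation $\sigma$ has $P(h_1\notin\{\sigma(y),\bot\})\le(1+\rho/2)\,w$.*

*Proof.* (a) Let $\bar p=\max(1/m,\ \max_ip_i^*)$. On the event of Lemma 5 we have $\bar p\le b$, so it is enough to consider rules $h_1$ with $\bar p<1/2$. For these rules $f$ is a permutation, as in the proof of Theorem 1.

Put $\Lambda=\ln\frac{1-\bar p}{\bar p}$, which lies in $(0,\ln m]$. For every class $j$ and every label $l\ne f(j)$,
$$P(h_1=l\mid y=j)\le e^{-\Lambda}P(h_1=f(j)\mid y=j).$$
Define
$$V=\mathbf 1[h_1\notin\{f(y),\bot\}]-\mathbf 1[h_1\notin\{h_2,\bot\}].$$

Under $Q$, condition on $y=j$ and on $x_2$. If $h_2\in\{f(j),\bot\}$ then $V\le0$. If $h_2$ is some other label $l$, then $V=1$ when $h_1=l$, $V=-1$ when $h_1=f(j)$, and $V=0$ otherwise. In that case the conditional mean of $e^{\Lambda V}$ is
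$$1+(e^\Lambda-1)\big[P(h_1=l\mid y=j)-e^{-\Lambda}P(h_1=f(j)\mid y=j)\big]\le1 .$$
So $E_Qe^{\Lambda V}\le1$. By Markov's inequality, Lemma 4 applies to $Z=\Lambda\sum V$ with $C=1$.

Let $\hat w=\widehat P(h_1\notin\{f(y),\bot\})$. We conclude that within $\Omega$, except with probability $\delta/(2k)$ in total over all pairs, $\hat w\le D+t/\Lambda$. This is at most $c$ when $\bar p\le b$. By Lemma 3(b), except with probability $\delta/(6k)$ in total, every such $h_1$ with $w>0$ has $K_<(1-\hat w,\hat w;w)\le r$. Lemma 3(c) now gives (a).

(b) Let $p=\min(w,\frac12)$, and assume $p>0$. Under $Q$, given $y=j$ and $x_2$, the probability that $h_1=h_2\ne\bot$ is at most $P(h_1=f(j)\mid y=j)$. Hence $Q(h_1\notin\{h_2,\bot\})\ge w\ge p$.

Count disagreements as failures, and let $Z$ be $K_<(\cdot,\cdot\,;p)$ of the resulting counts. By Lemma 3(a,b), Lemma 4 applies with $C=1$. So within $\Omega$ we have $K_<(1-D,D;p)\le t$ for all pairs, except with probability $\delta/(2k)$. Lemma 3(c) gives the stated bound. Together with Lemma 5, the failure probabilities sum to at most $\delta+7\delta/(6k)\le2\delta$.

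It remains to construct $\sigma$. For each $i$ in the range of $f$, choose the class $j\in f^{-1}(i)$ which maximizes $P(h_1=i,\ y=j)$, and set $\sigma(j)=i$. Match the $n$ remaining classes arbitrarily to the $n$ labels outside the range of $f$.

Each remaining class $j$ adds at most $P(h_1=f(j),\ y=j)\le\frac12\max_iP(h_1=i)$ to the mistake rate. Every prediction of a label outside the range of $f$ is already counted in $w$, so $n\min_iP(h_1=i)\le w$. The total added is therefore at most $\rho w/2$. ∎

In part (a), the quantities $\eta$ and $|h_2|/m$ enter linearly, and are further discounted when the rules agree well. Suppose that $\eta=0$ and that $b\le1/4$ has been certified. To get $w\le D+\epsilon$ it then suffices to have
$$m=O\Big(\frac{|h_1|+\ln(k/\delta)}{\epsilon^2}+\frac{|h_2|}\epsilon\Big),$$
whereas the DLM bound needs order $|h_2|/\epsilon^2$ examples. Part (b) remains informative when $\eta$ is a small constant and $k$ is arbitrarily large.

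## 5 A Matching Construction

This section shows that Theorem 1 draws essentially the strongest possible conclusion from the quantities it uses. Fix frequencies $\alpha>\beta\ge0$ and $\mu\ge0$ with $\alpha+\mu\le1/2$. The last condition says that $h_1$ predicts the label at most half the time, which is true of all labels but at most one. Let $d=\beta/(\alpha+\beta)$.

Say that $p\in(0,\frac12]$ *qualifies* for $(R,s)$ if some $\xi\ge0$ has
$$K_<(\alpha+\mu,\beta+\xi;p)\le R,\qquad K_<(\alpha,\beta;p)+K_>(\mu,\xi;p)\le R+s. \tag{8}$$
Let $B(R,s)$ be the supremum of such $p$, or zero if there are none.

Now let $m\to\infty$ with $k,\delta,\eta$ fixed. Suppose that $(\alpha_i,\beta_i,\mu_i)\to(\alpha,\beta,\mu)$, that $|h_1|\ln2/m\to R_1$, and that $|h_2|\ln2/m\to R_2$. Then
$$\limsup b_i\le B(R_1,\ R_2+\eta).$$
To see this, note that $\xi$ in (1) and (2) can always be taken at most one, since the left side of (1) vanishes at $\xi=1$. The functions $K_<$ and $K_>$ are continuous, so any positive limit point of admissible values qualifies.

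Call $p<1/2$ *attainable* if for each $m$ there are a distribution and rule languages with the following properties.

- $I(x_1;x_2\mid y)\le\eta$.
- All rules have $|h_1|\le mR_1/\ln2+2$ and $|h_2|\le mR_2/\ln2+2$.
- For every $h_1$, the map $f$ is the identity and the error on label 1 equals $p$.
- With probability tending to one, some pair of rules has $(\alpha_1,\beta_1,\mu_1)$ within $o(1)$ of $(\alpha,\beta,\mu)$.

Any valid uniform bound must report at least $p$ for such a pair. By Theorem 1(a), no $p>B(R_1,R_2+\eta)$ is attainable.

**Theorem 7** *Let $B=B(R_1,R_2+\eta)$. If $R_1=0$ or $\eta=0$, then every $p\in(d,B)$ is attainable. In general, every $p\in(d,\ d+(B-d)/8)$ is attainable.*

The rules we construct are total. When $k=2$, the three frequencies determine the whole agreement table of two total rules, so using the full table would not help.

We begin by describing $B$ more explicitly. For $z\in[d,\frac12]$ put
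$$N_z=\frac{\alpha+\mu}{1-z},\qquad \xi_z=zN_z-\beta .$$
The four masses $\alpha,\beta,\mu,\xi_z$ sum to $N_z$, and $\beta+\xi_z$ is a fraction $z$ of that sum. The mass $\xi_z$ increases with $z$, starting from $\xi_d=\mu d/(1-d)$. Define
$$F_1(z)=K(\alpha,\beta;z),\qquad F_2(z)=K(\mu,\xi_z;z),\qquad F=F_1+F_2 .$$
All three functions vanish at $z=d$ (by continuity, if $d=0$). Expanding the logarithms gives
$$K(\alpha,\beta;p)+K(\mu,\xi_z;p)=F(z)+N_z\,\mathrm{kl}(z\|p). \tag{9}$$

**Lemma 8** *(a) A value $p\in(d,\frac12]$ qualifies for $(R,s)$ if and only if some $z\in[d,p]$ has*
$$N_z\,\mathrm{kl}(z\|p)\le R\qquad\text{and}\qquad F(z)+N_z\,\mathrm{kl}(z\|p)\le R+s .$$

*(b) $F_2$ is nondecreasing, and $F$ is strictly increasing.*

*(c) $B(R,s)-d\le8\max\{B(R,0)-d,\ B(0,s)-d\}$.*

*Proof.* (a) Given $z$, take $\xi=\xi_z$ and use (9). Conversely, let $\xi$ satisfy (8). If $\xi>\xi_p$, lower it to $\xi_p$. If $\xi<\mu p/(1-p)$, raise it to that value. The first change leaves the first expression in (8) at zero, and the second leaves $K_>$ at zero. So both preserve (8), by Lemma 3(a).

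Since $\xi_d\le\mu p/(1-p)\le\xi_p$, we now have $\xi=\xi_z$ for some $z\in[d,p]$. Each one-sided term in (8) equals the corresponding $K$, and (9) finishes the argument.

(b) For $z>d$ let $\zeta=\xi_z/(\mu+\xi_z)$. Since $z$ is a weighted average of $d$ and $\zeta$, we have $\zeta\ge z$. Differentiating,
$$z(1-z)F_2'(z)=(\beta+\xi_z)\ln\frac\zeta z-(\mu+\xi_z)(\zeta-z)\ \ge\ (\mu+\xi_z)\Big[\zeta\ln\frac\zeta z-(\zeta-z)\Big]\ \ge\ 0 .$$
Also $F_1(z)=(\alpha+\beta)\,\mathrm{kl}(d\|z)$ is strictly increasing.

(c) All three values of $B$ are at least $d$, since a positive $d$ qualifies with $\xi=\xi_d$. Let $p>d$ qualify for $(R,s)$, with $z$ as in (a). Put $\Delta=p-d$ and $p_0=d+\Delta/8$. We show that $p_0$ qualifies for $(R,0)$ or for $(0,s)$.

Suppose first that $F_1(p_0)\le R$, and take $\xi=\mu p_0/(1-p_0)$. The second expression in (8), evaluated at $p_0$, equals $F_1(p_0)$. By (9) the first is no larger. So $p_0$ qualifies for $(R,0)$.

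Now suppose that $F_1(p_0)>R$. Write $\phi(\tau)=\tau(1-\tau)$. On $[d,p]$, concavity and monotonicity give $(\tau-d)\phi(p)/\Delta\le\phi(\tau)\le\phi(p)$. So by (4),
$$\mathrm{kl}(d\|p_0)\le\frac{\Delta^2}{8\phi(p)},\qquad \mathrm{kl}(z\|p)\ge\frac{(p-z)^2}{2\phi(p)} .$$
If $z\le d+\Delta/2$, these inequalities and $N_z\ge\alpha+\beta$ would give $F_1(p_0)\le N_z\,\mathrm{kl}(z\|p)\le R$. Hence $z>d+\Delta/2$.

Since $F_1$ is convex and vanishes at $d$, it follows that $F_1(z)\ge4F_1(p_0)$. With (b) we get
$$F(p_0)\le F(z)-3F_1(p_0)\le s,$$
so $p_0$ qualifies for $(0,s)$. ∎

In particular $B(0,s)$ is the solution of $F(p)=s$, capped at $1/2$. Under perfect agreement this equation is $\alpha H(p)/(1-p)=s$, where $H$ is the binary entropy in nats. That is the source of the value $0.0029$ in section 2.

**Lemma 9** *Let $d<p<1/2$ and $d\le z\le p$. Then $p$ is attainable in each of the following cases.*

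*(i) $z=p$ and $F(p)<R_2+\eta$.*

*(ii) $N_z\,\mathrm{kl}(z\|p)<R_1$ and $F(z)+N_z\,\mathrm{kl}(z\|p)<R_1+R_2$.*

*Proof.* Let $N=N_z$, which is less than one. Let $T$ be the distribution on $\{1,2\}^2$ which gives the pairs $(1,1),(2,1),(1,2),(2,2)$ the probabilities $\alpha/N,\ \beta/N,\ \mu/N,\ \xi_z/N$. Its first coordinate equals 2 with probability $z$. The mutual information between its coordinates is $I(T)=F(z)/N$.

Let $M_2=\lceil e^{mR_2}\rceil$. In case (i) let $M_1=1$ and $\theta=\eta/(R_2+\eta)$. In case (ii) let $M_1=\lceil e^{mR_1}\rceil$ and $\theta=0$. The two views are vectors of labels, of lengths $M_1$ and $M_2$. Each rule outputs one coordinate of its view, and is specified by a fixed-length code for that coordinate.

Class 1 has probability $N$, and the other classes share the rest equally. In a class $j\ne1$, every coordinate of both views equals $j$. In class 1, the coordinates of $x_1$ are independent, each equal to 2 with probability $p$ and to 1 otherwise. Then $x_2$ is drawn in one of two ways, according to an independent coin.

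- With probability $\theta$ the example is *linked*. One value is drawn from the conditional distribution of $T$ given that its first coordinate is $x_1$. This value is copied into every coordinate of $x_2$.
- Otherwise the example is *free*. The coordinates of $x_2$ are drawn independently from the second marginal of $T$.

Every $h_1$ has error $p$ on label 1, and $f$ is the identity. In case (ii) the views are independent given $y$. In case (i), revealing the coin along with $x_2$ shows that
$$I(x_1;x_2\mid y)\le N\theta I(T)=\theta F(p)\le\eta .$$

On the linked examples all pairs of rules give the same outputs, and the empirical distribution of these outputs tends to $T$. This finishes the proof if $\theta=1$. Otherwise, condition on the labels and coins. With probability tending to one there are $n=(1-\theta)Nm+o(m)$ free examples. It suffices to find a pair of rules whose empirical distribution, or *type*, on these examples tends to $T$.

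Since $\theta<1$, at most one view has just a single rule. If there is such a view, condition on the outputs of that rule. Their type tends to the corresponding marginal of $T$. Choose joint types $T_n\to T$ with denominator $n$, supported within the support of $T$, and having the type of the single rule (if any) as a marginal. Call a rule *eligible* if its type is the corresponding marginal of $T_n$.

We use the standard estimates for types on a fixed alphabet (Cover and Thomas, 1991). Up to factors polynomial in $n$, there are $e^{nH(A)}$ strings of type $A$, and an i.i.d. string from $A'$ has type $A$ with probability $e^{-n\,\mathrm{KL}(A\|A')}$.

Different rules have independent outputs on the free examples. So with probability tending to one, the second view has $e^{mR_2+o(m)}$ eligible rules. The first view has one eligible rule in case (i), and $e^{m(R_1-N\mathrm{kl}(z\|p))+o(m)}$ in case (ii).

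Given which rules are eligible, their output strings are independent and uniform on their type classes. An eligible pair then has joint type $T_n$ with probability $e^{-nI(T)+o(m)}$. By symmetry this probability is unchanged if either string is fixed, so these events are pairwise independent. Their expected number is $e^{ma+o(m)}$, where
$$a=\begin{cases}R_2-(1-\theta)F(p)&\text{in case (i),}\\ R_1+R_2-N\,\mathrm{kl}(z\|p)-F(z)&\text{in case (ii).}\end{cases}$$
In both cases $a>0$. By Chebyshev's inequality, some pair has joint type $T_n$ with probability tending to one. ∎

*Proof of Theorem 7.* Let $d<p<B$. Take a qualifying $p'>p$, with witness $z'$ as in Lemma 8(a).

If $R_1=0$, then $z'=p'$. So $F(p)<F(p')\le R_2+\eta$, and Lemma 9(i) applies.

If $\eta=0$ and $R_1>0$, take $z=\min(z',p)$. When $z'\le p$ we have $\mathrm{kl}(z'\|p)<\mathrm{kl}(z'\|p')$. When $z'>p$ we have $\mathrm{kl}(z\|p)=0$ and $F(p)<F(z')$. Either way both inequalities of Lemma 9(ii) hold.

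In general, Lemma 8(c) shows that any $p<d+(B-d)/8$ lies below $B(R_1,0)$ or below $B(0,R_2+\eta)$. Apply the cases already proved with budgets $(R_1,0,0)$ or $(0,R_2,\eta)$. Enlarging the budgets preserves attainability. ∎

The same construction shows that the coefficient of $t$ in Theorem 6(a) is sharp. Fix $d\in(0,\frac12)$ and let $\epsilon>0$ be small. Take $\alpha=(1-d)/4$, $\beta=d/4$ and $\mu=d\epsilon$, and choose $p=d+O(\epsilon)$ so that $\xi_p=(1-d)\epsilon$. Then
$$F(p)=\tfrac14\mathrm{kl}(d\|p)+\epsilon\,\mathrm{kl}(1-d\|p)=(1-2d)\,\epsilon\ln\tfrac{1-d}d+O(\epsilon^2).$$
Apply Lemma 9(i) with $R_2+\eta=(1+\epsilon)F(p)$, divided between $R_2$ and $\eta$ in any way. As $m\to\infty$ we have $r\to0$, $t\to R_2+\eta$, and $w-D\to\xi_p-\mu=(1-2d)\epsilon$. Corollary 2(a) gives $b\le d+O(\sqrt\epsilon)$. So as $\epsilon\to0$, the true gap $w-D$ is at least $(1-o(1))\,t/\ln\frac{1-b}b$.

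## 6 Future Directions

We have determined the asymptotically best agreement bound when the views are independent or the evaluated rule is short. When $\eta$ and $|h_1|/m$ are both bounded away from zero, our upper and lower bounds on the excess error differ by a factor of at most eight, and the exact tradeoff remains open.

The value of $\eta$ has to be assumed, just as independence was, since it involves the hidden label. It also counts shared information which no short rule could exploit. It would be useful to have an equally sharp bound in terms of only the dependence that is visible to the rule languages. Finally, Theorem 6 suggests pairing a simple rule with a much richer partner, and it would be interesting to see whether this helps in practice.

**Literature cited**

Abney, S. (2002) Bootstrapping. *ACL*.

Angluin, D. & Laird, P. (1988) Learning from noisy examples. *Machine Learning*, 2:343-370.

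Balcan, M.-F., Blum, A. & Yang, K. (2004) Co-training and expansion: towards bridging theory and practice. *NIPS*.

Blum, A. & Mitchell, T. (1998) Combining labeled and unlabeled data with co-training. *COLT*.

Boucheron, S., Lugosi, G. & Massart, P. (2013) *Concentration inequalities*. Oxford University Press.

Collins, M. & Singer, Y. (1999) Unsupervised models for named entity classification. *EMNLP*.

Cover, T. & Thomas, J. (1991) *Elements of information theory*. Wiley.

Dasgupta, S., Littman, M. & McAllester, D. (2001) PAC generalization bounds for co-training. *NIPS*.

El Gamal, A. & van der Meulen, E. (1981) A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Trans. Inform. Theory*, 27:120-122.

Lang, H., Sontag, D. & Vijayaraghavan, A. (2024) Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043.

Langford, J. (2005) Tutorial on practical prediction theory for classification. *JMLR*, 6:273-306.

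Liu, Y., Fan, Y. & Gündüz, D. (2026) Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities. arXiv:2602.07999.

Sridharan, K. & Kakade, S. (2008) An information theoretic framework for multi-view learning. *COLT*.

Wang, W. & Zhou, Z.-H. (2017) Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403.

Wei, C., Shen, K., Chen, Y. & Ma, T. (2021) Theoretical analysis of self-training with deep networks on unlabeled data. *ICLR*.
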